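# Gaussian Complexities of Boolean Combinations: Sensitivity and Sharp Structural Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the complexity of a boolean combination $g(F_1,\dots,F_k)$ of binary function classes depends on the combining function $g$. For every $g$ that depends on all its variables, and all positive bounds $d_j$ on the VC-dimensions of the $F_j$, we determine up to absolute constants the largest possible VC-dimension, Rademacher complexity and gaussian complexity of the combination. The classes $F_j$ may differ from one another. The answer depends only on the sets of variables to which $g$ is sensitive. When all $d_j$ equal $d$, the largest VC-dimension is of order $d\log(2^k/\operatorname{vol}K(g))$, for a polytope $K(g)$ defined by these sets. In particular, the classical bound $O(dk\log k)$ improves to $O(dk\log 2s)$, where $s$ is the sensitivity of $g$. The same results hold for the Littlestone dimension. The main tool is an extension of Huang's sensitivity theorem to variables with different prices.

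## 1 Introduction

Many classifiers are built by passing the outputs of simpler classifiers to a fixed boolean function, such as a vote, an intersection or a decision tree. Given $g:\{\pm1\}^k\to\{\pm1\}$ and nonempty classes $F_1,\dots,F_k$ of $\{\pm1\}$-valued functions on a set $\mathcal X$, write
$$g(F_1,\dots,F_k)=\{x\mapsto g(f_1(x),\dots,f_k(x)) : f_j\in F_j\}.$$
Error bounds for such a class usually rest on the following result, which goes back to Dudley [9] (see also [5]). Throughout, $\log$ is to base 2, and $c,C$ are positive absolute constants that need not be the same at each occurrence.

**Theorem 1.** *If $\operatorname{VCdim}(F_j)\le d$ for every $j$, then $\operatorname{VCdim}(g(F_1,\dots,F_k))\le Cdk\log 2k$.*

Bartlett and Mendelson [3] studied the same operation using two other measures of complexity.

**Definition 1.** For points $x_1,\dots,x_n$, independent uniform signs $\sigma_i$ and independent $N(0,1)$ variables $\gamma_i$, let
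$$\hat R_n(F)=\mathbf E\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\sigma_if(x_i)\Big|,\qquad \hat G_n(F)=\mathbf E\sup_{f\in F}\Big|\frac2n\sum_{i=1}^n\gamma_if(x_i)\Big|.$$
Their expectations over an i.i.d. sample are $R_n(F)$ and $G_n(F)$. Their suprema over all samples are $\bar R_n(F)$ and $\bar G_n(F)$.

**Theorem 2** ([3, Theorem 13]). *For $n\ge3$, $G_n(g(F_1,\dots,F_k))\le C\big(\sum_jG_n(F_j)+1/n\big)\log n$.*

The factor $\log n$ was removed in [4]. Neither theorem uses any property of $g$ except its number of arguments. Which boolean functions really make a class more complex, and by how much?

If all complexities are measured on one sample, the sum is needed for every $g$ that depends on all its variables. Split a sample of size $k^2$ into $k$ equal blocks. On the $j$th block, let $F_j$ take all patterns, and fix the other classes at values for which the $j$th variable decides $g$. Then each $\hat G_n(F_j)$ is $O(1/k)$, while the combination shatters the sample. Differences between boolean functions appear when the base classes are simple on every sample. We therefore work with $\bar R_n$ and $\bar G_n$, for which the following is standard.

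**Lemma 1.** *Let $F$ be a nonempty class of $\{\pm1\}$-valued functions and $v=\max(1,\operatorname{VCdim}(F))$. Then $\bar R_n(F)$ and $\bar G_n(F)$ both lie between $c\min(1,\sqrt{v/n})$ and $C\min(1,\sqrt{v/n})$.*

The upper bounds follow from [3, Theorem 3] and $\hat R_n\le\sqrt{\pi/2}\,\hat G_n$. For the lower bounds, spread the sample evenly over $\min(v,n)$ shattered points and use Khintchine's inequality. If no point is shattered, any sample will do.

Our answer involves the following object. For $z\in\{\pm1\}^k$ and $B\subseteq[k]=\{1,\dots,k\}$, let $z\oplus B$ be $z$ with the coordinates in $B$ negated. For $w\in\mathbb R^k$, write $w(B)=\sum_{j\in B}w_j$.

**Definition 2.** The *sensitive set* of $g$ at $z$ is $S(z)=\{j: g(z\oplus\{j\})\ne g(z)\}$, and the *sensitivity* of $g$ is $s(g)=\max_z|S(z)|$. The *sensitivity polytope* is
$$K(g)=\{p\in[0,1]^k:\ p(S(z))\le1\text{ for all }z\}.$$
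For a vector $\mathbf d=(d_1,\dots,d_k)$ of positive integers, put
$$\Lambda(g,\mathbf d)=\min_{p\in K(g)}\sum_{j=1}^kd_j\log\frac2{p_j}.$$

Up to normalization and an additive term, $\Lambda$ is the entropy of a convex corner in the sense of [8].

We also treat the Littlestone dimension $\operatorname{Ldim}(F)$. This is the largest depth of a complete binary tree, with points at its internal nodes, all of whose branches are realized by $F$. It equals the optimal online mistake bound and is at least $\operatorname{VCdim}(F)$ [16].

**Theorem 3.** *Let $g:\{\pm1\}^k\to\{\pm1\}$ depend on all its variables, and let $d_1,\dots,d_k$ be positive integers.*

1. *If $\operatorname{VCdim}(F_j)\le d_j$ for every $j$, then $\operatorname{VCdim}(g(F_1,\dots,F_k))\le C\Lambda(g,\mathbf d)$.*
2. *If $\operatorname{Ldim}(F_j)\le d_j$ for every $j$, then $\operatorname{Ldim}(g(F_1,\dots,F_k))\le C\Lambda(g,\mathbf d)$.*
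3. *There are classes on a finite set with $\operatorname{Ldim}(F_j)\le d_j$ for every $j$ and $\operatorname{VCdim}(g(F_1,\dots,F_k))\ge c\Lambda(g,\mathbf d)$.*

Part 3 shows that parts 1 and 2 are both sharp for each individual $g$. For worst-case gaussian complexities, the sum in Theorem 2 becomes a weighted Euclidean norm.

**Corollary 1.** *For $g$ as in Theorem 3, all classes $F_j$ of $\{\pm1\}$-valued functions and all $n$,*
$$\bar G_n(g(F_1,\dots,F_k))\le C\min_{p\in K(g)}\Big(\sum_{j=1}^k\bar G_n(F_j)^2\log\frac2{p_j}\Big)^{1/2}.$$
*Over classes with $\operatorname{VCdim}(F_j)\le d_j$, the supremum of the left side is within absolute constant factors of $\min(1,\sqrt{\Lambda(g,\mathbf d)/n})$. Both statements also hold for $\bar R_n$.*

*Proof.* The second statement follows from Theorem 3 and Lemma 1. For the first, put $d_j=\max(1,\operatorname{VCdim}(F_j))$. If some $d_j$ exceeds $n$, the minimum is at least $c$, while the left side is at most 2. Otherwise $d_j/n\le C\bar G_n(F_j)^2$ for every $j$, and the second statement applies. The proof for $\bar R_n$ is the same. ∎

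Earlier sharp results concern particular functions $g$. Eisenstat and Angluin [10] showed that the logarithm in Theorem 1 is needed for unions, and Csikós, Mustafa and Kupavskii [7] showed this for unions of half-spaces. Ghazi, Golowich, Kumar and Manurangsi [12] proved the analogue of Theorem 1 for the Littlestone dimension. For real-valued classes there are bounds that hold uniformly over Lipschitz combining rules [2, 11]. The aggregation bounds of [1] account for the richness of a family from which the rule is chosen. We know of no earlier result that determines the effect of an arbitrary fixed $g$, or that replaces $\log k$ by the logarithm of the sensitivity.

In Section 2 we regard $p\in K(g)$ as a list of prices and build a decision tree for $g$ that is cheap when the prices are raised to a fixed power. Section 3 uses this tree to count labellings, and gives the matching construction. Section 4 evaluates the bound for votes, selection rules and decision trees of a given shape.

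## 2 Decision Trees with Priced Queries

Every $h:\{\pm1\}^k\to\{\pm1\}$ has a unique multilinear expansion $h(z)=\sum_Ma_M\prod_{j\in M}z_j$. We call the sets $M$ with $a_M\ne0$ the *monomials* of $h$, and $\deg(h)$ is their largest size. The *block sensitivity* $\operatorname{bs}(h)$ is the largest number of disjoint sets $B$ with $h(z\oplus B)\ne h(z)$ at a common point $z$. A *restriction* of $h$ is obtained by fixing some variables. Our decision trees never query a variable twice on one path.

**Theorem 4.** *Let $g:\{\pm1\}^k\to\{\pm1\}$, and let $p\in K(g)$ have positive coordinates. Then $g$ is computed by a decision tree in which the set $Q$ of variables queried on any path satisfies*
$$\sum_{j\in Q}(p_j/2)^{176}\le1.$$

We have not optimized the exponent. With equal prices, the theorem says that decision tree depth is polynomial in sensitivity. That is the sensitivity conjecture, and our proof uses its solution.

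**Theorem 5** (Huang [14]; Tal [19], sharpening Nisan and Szegedy [18]). *Every boolean function $h$ satisfies $\deg(h)\le s(h)^2$ and $\operatorname{bs}(h)\le\deg(h)^2$.*

The difficulty with unequal prices is that one tree must respect all price scales at once. It may read only a few expensive variables, however many cheap ones it needs.

Put $b_\ell=2^{4^\ell}$, so that $b_0=2$, $b_1=16$ and $b_{\ell+1}=b_\ell^4$. The *level* of $j$ is the least $\ell\ge1$ with $p_j\ge1/b_{\ell-1}$. Let $V_\ell$ be the set of variables of level $\ell$, let $m$ be the largest level, and write $V_{\le\ell}$, $V_{>\ell}$ and so on for unions of levels. Since $p\in K(g)$,
$$|S(z)\cap V_\ell|\le b_{\ell-1}\qquad\text{for all }z.\tag{1}$$
By Theorem 5, fixing all variables outside $V_\ell$ leaves a function whose degree and block sensitivity are at most $b_\ell$. A nonzero multilinear polynomial is nonzero somewhere on the cube. Hence every monomial of $g$, and so of every restriction of $g$, has at most $b_\ell$ variables in $V_\ell$.

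We first show that $g$ is stable under any well spread perturbation, even one with dependent coordinates.

**Lemma 2.** *Let $B$ be a random subset of $[k]$. Suppose that for every $\ell$ we always have $|B\cap V_\ell|\le b_\ell$, and that $\mathbf P(j\in B)\le b_\ell^{-5}$ for all $j\in V_\ell$. Then $\mathbf P(g(z\oplus B)\ne g(z))\le1/16$ for every $z$.*

*Proof.* Let $\eta_\ell=\max_z\mathbf P\big(g(z\oplus(B\cap V_{\ge\ell}))\ne g(z)\big)$. We prove $\eta_\ell\le1/b_\ell$ by downward induction, starting from $\eta_{m+1}=0$. The case $\ell=1$ is the lemma.

Fix $z$, put $b=b_\ell$ and $r=4b^2$, and assume $\eta_{\ell+1}\le b^{-4}$. Take independent copies $B_1,\dots,B_r$ of $B$, and set
$$A_i=B_i\cap V_\ell,\qquad H_i=B_i\cap V_{>\ell},\qquad y=z\oplus H_1\oplus\dots\oplus H_r.$$
We can pass from $z$ to $y$ by flipping $H_1,\dots,H_r$ in turn, and from $z\oplus A_1\oplus H_1$ to $y\oplus A_1$ by flipping $H_2,\dots,H_r$. Each flipped set is independent of the point to which it is applied. Therefore
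$$\mathbf P\big(g(z\oplus A_1\oplus H_1)\ne g(z)\big)\le2r\eta_{\ell+1}+\mathbf P\big(g(y\oplus A_1)\ne g(y)\big).$$

Let $E_i$ be the event that $g(y\oplus A_i)\ne g(y)$ and $A_i$ is disjoint from every $A_{i'}$ with $i'\neq i$. By the bound on block sensitivity, at most $b$ of these events occur together. By symmetry, $\mathbf P(E_1)\le b/r$. The probability that $A_1$ meets another $A_i$ is at most $r\cdot b\cdot b^{-5}$. Since $b\ge16$,
$$\eta_\ell\le3rb^{-4}+\frac br=\frac{12}{b^2}+\frac1{4b}\le\frac1b.\qquad∎$$

Call $w\in[0,\infty)^k$ *admissible* if $w(V_\ell)\le b_\ell^5$ for every $\ell$. The next lemma uses the duality between fractional certificates and fractional block sensitivity (see [19]).

**Lemma 3.** *For every $z$ there is an admissible $w$ such that $w(B)\ge1$ whenever $g(z\oplus B)\ne g(z)$.*

*Proof.* Let $\mathcal B$ be the family of minimal sets $B$ with $g(z\oplus B)\ne g(z)$. Minimality gives $B\subseteq S(z\oplus B)$, so $|B\cap V_\ell|\le b_\ell$ by (1).

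Minimize $\sum_\ell b_\ell^{-5}w(V_\ell)$ over $w\ge0$ with $w(B)\ge1$ for all $B\in\mathcal B$. If the minimum is at most 1, a minimizer is admissible. Otherwise, linear programming duality gives weights $y_B\ge0$ of total more than 1, with $\sum_{B\ni j}y_B\le b_\ell^{-5}$ for $j\in V_\ell$. After normalization they define a random set that satisfies the hypotheses of Lemma 2 and always changes the value of $g$ at $z$. This is a contradiction. ∎

We now turn these weights into queries. The starting point is an observation used by Midrijanis [17]: at every input, a maximal monomial contains a set whose flip changes the function. To avoid paying repeatedly for expensive variables, we postpone them and average their weights over many rounds of cheaper queries.

For a restriction $h$ of $g$, let
$$\mathcal M_\ell(h)=\{M\cap V_{\le\ell}: M\text{ is a monomial of }h\}.$$
When more variables are fixed, each monomial of the new restriction arises from an old one by deleting those variables. In particular, queries in $V_{>\ell}$ can only shrink $\mathcal M_\ell$. Put $\theta_\ell=1-2\sum_{i=\ell+1}^m1/b_i$, and note that $\theta_0>0$.

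**Lemma 4.** *For each $0\le\ell\le m$ there is a query procedure $\Pi_\ell$ which, started at any restriction $h$ of $g$, ends at a restriction $h'$ and returns an admissible $w$, with the following properties.*

1. *It queries only variables in $V_{>\ell}$, and at most $b_i^7\prod_{u=\ell+1}^ib_u^2$ of them in $V_i$.*
2. *If $h'$ is not constant, then $w(L)\ge\theta_\ell$ for every inclusion-maximal member $L$ of $\mathcal M_\ell(h)$ that belongs to $\mathcal M_\ell(h')$.*

*Proof.* The procedure $\Pi_m$ makes no queries. It takes any $z$ consistent with the variables fixed so far and returns the vector $w$ of Lemma 3. If $h$ is not constant, a maximal monomial $L$ is nonempty and consists of unfixed variables. Fixing all variables outside $L$ as in $z$ leaves the coefficient of $L$ unchanged, so the resulting function is not constant. Thus $g(z\oplus B)\ne g(z)$ for some $B\subseteq L$, and $w(L)\ge1$.

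Suppose $\Pi_\ell$ has been constructed, with $\ell\ge1$, and put $b=b_\ell$. The procedure $\Pi_{\ell-1}$ has $b^2$ rounds. In each round it runs $\Pi_\ell$ from the current restriction, obtains a vector $w$, and queries every unfixed $j\in V_\ell$ with $w_j\ge b^{-2}$. There are at most $b^7$ such variables. At the end it returns the average $\bar w$ of the $b^2$ vectors, which is admissible. Property 1 follows.

For property 2, suppose $h'$ is not constant, so that no intermediate restriction is constant. Let $L$ be maximal in $\mathcal M_{\ell-1}(h)$ and belong to $\mathcal M_{\ell-1}(h')$. Since $\mathcal M_{\ell-1}$ only shrinks, $L$ is a maximal member of it at all times. At any time, let $a$ be the largest size of a set $H\subseteq V_\ell$ with $L\cup H\in\mathcal M_\ell$. Then $0\le a\le b$, and $a$ never increases. So $a$ is unchanged in at least $b^2-b$ rounds.

Consider such a round. Let $h_0,h_1,h_2$ be the restrictions at its start, after the call to $\Pi_\ell$, and at its end. Choose $H\subseteq V_\ell$ with $|H|=a$ and $L\cup H\in\mathcal M_\ell(h_2)$. There is a set $H'$ with $H\subseteq H'\subseteq V_\ell$ and
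$$L\cup H'\in\mathcal M_\ell(h_1)\subseteq\mathcal M_\ell(h_0).$$
As $|H'|\le a$, we have $H'=H$. By the maximality of $L$ and the definition of $a$, the set $L\cup H$ is maximal in $\mathcal M_\ell(h_0)$. Hence the vector $w$ of this round satisfies $w(L\cup H)\ge\theta_\ell$. No variable of $H$ has been queried, so $w(H)\le b\cdot b^{-2}$ and $w(L)\ge\theta_\ell-1/b$. Averaging over the rounds,
$$\bar w(L)\ge(1-1/b)(\theta_\ell-1/b)\ge\theta_\ell-2/b=\theta_{\ell-1}.\qquad∎$$

*Proof (of Theorem 4).* Run $\Pi_0$ on $g$. Every restriction $h$ is a nonzero polynomial, so $\mathcal M_0(h)=\{\emptyset\}$. Since $w(\emptyset)=0<\theta_0$, the final restriction must be constant. Thus $\Pi_0$ is a decision tree for $g$. On each path it queries at most $b_\ell^7\prod_{u=1}^\ell b_u^2\le b_\ell^{10}$ variables of level $\ell$.

If $j\in V_\ell$ and $\ell\ge2$, then $p_j<1/b_{\ell-2}=b_\ell^{-1/16}$. If $j\in V_1$, then $p_j/2\le b_1^{-1/16}$. In both cases $(p_j/2)^{176}\le b_\ell^{-11}$. The sum along a path is therefore at most $\sum_{\ell\ge1}1/b_\ell<1$. ∎

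## 3 Estimating the Complexity of a Boolean Combination

### 3.1 Upper Bounds

Run a decision tree for $g$ at each point of a sample. The function $f_j$ is read only on a subset of the sample, and one would like to apply Sauer's lemma to that subset. But the subset depends on the other functions, which are themselves read on subsets that may depend on $f_j$. We break this circularity by describing the answers one point at a time, in random order.

**Lemma 5.** *Let $\operatorname{VCdim}(F)\le d$, where $d\ge1$. There is a rule that, given $(x_1,y_1),\dots,(x_{t-1},y_{t-1})$ and $x_t$, produces a probability distribution $q_t$ on $\{\pm1\}$, with the following property. For every $f\in F$ and every set of $N$ points, presented in uniformly random order with labels $y_t=f(x_t)$,*
$$\mathbf E\sum_{t=1}^N\log\frac1{q_t(y_t)}\le14\,d\ln\Big(1+\frac Nd\Big).$$

The rule does not know the set of points in advance. For independent points from an unknown distribution, a bound of order $d\log N$ is due to Wu and Szpankowski [22], improving the bound $d\log^2N$ of [21]. We claim no novelty for the lemma. Since we need sampling without replacement and $N/d$ inside the logarithm, a proof is given in Appendix A.

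*Proof (of Theorem 3, parts 1 and 2).* Let $p$ attain $\Lambda=\Lambda(g,\mathbf d)$. Its coordinates are positive. Take the tree of Theorem 4 and put $\alpha_j=(p_j/2)^{176}/28$. The $\alpha_j$ sum to at most $1/28$ along each path, and $\sum_jd_j\log(1/\alpha_j)\le C\Lambda$.

For part 1, let $A$ be a set of $N$ points shattered by $g(F_1,\dots,F_k)$. The *transcript* of $f=(f_1,\dots,f_k)$ records, for each $x\in A$, the leaf reached on input $f(x)$. There are at least $2^N$ distinct transcripts.

For an ordering $\omega$ of $A$, generate a random assignment of leaves as follows. Take the points in order and walk down the tree for each. When variable $j$ is queried at $x$, draw the answer from the rule of Lemma 5 for $F_j$. The history given to this rule consists of the earlier points at which $j$ was queried, with their answers. Let $Q_\omega$ be the resulting probability distribution.

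Fix $f$ with transcript $\tau$, and let $A_j$ be the set of points at which $\tau$ queries $j$. These sets do not depend on $\omega$, and $\sum_j\alpha_j|A_j|\le N/28$. A uniform ordering of $A$ induces a uniform ordering of each $A_j$. By Lemma 5 and the inequality $\ln(1+u)\le\ln(1/\alpha)+\alpha u$, valid for $u\geq0$ and $0<\alpha\le1$,
$$\mathbf E_\omega\log\frac1{Q_\omega(\tau)}\le14\sum_jd_j\ln\Big(1+\frac{|A_j|}{d_j}\Big)\le14\sum_jd_j\ln\frac1{\alpha_j}+\frac N2.$$
By Jensen's inequality, the probability distribution $\mathbf E_\omega Q_\omega$ gives every transcript mass at least $2^{-C\Lambda-N/2}$. Hence $N\le C\Lambda+N/2$.

For part 2, take for each $F_j$ an online predictor that makes at most $d_j$ mistakes. Give probability $1-\alpha_j$ to its prediction and $\alpha_j$ to the other label. On any sequence of $N_j$ points labelled by a member of $F_j$, the total logarithmic loss is at most $d_j\log(1/\alpha_j)+2\alpha_jN_j$.

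Now take a tree of points of depth $N$ whose branches are all realized by $g(F_1,\dots,F_k)$. Generate a random branch: at the current point, walk down the decision tree using these rules, and follow the label of the leaf reached. Each of the $2^N$ branches is realized by some $f$, and so has probability at least $2^{-C\Lambda-N/14}$. Hence $N\le C\Lambda+N/14$. ∎

### 3.2 Lower Bounds

As in the construction of Eisenstat and Angluin [10] for unions, we use random sets of logarithmic size. Here the dual solution of the program defining $\Lambda$ decides where they are placed.

*Proof (of Theorem 3, part 3).* Let $p$ attain $\Lambda=\Lambda(g,\mathbf d)$. Every $j$ lies in some $S(z)$, so the constraints $p_j\le1$ are redundant. The Karush–Kuhn–Tucker conditions give numbers $\lambda_z\ge0$ such that
$$\frac{d_j}{p_j}=\sum_{z:\,j\in S(z)}\lambda_z\quad\text{for all }j,\qquad p(S(z))=1\quad\text{whenever }\lambda_z>0.\tag{2}$$
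By Carathéodory's theorem for cones, we may assume that at most $k$ of the $\lambda_z$ are positive. Put
$$t_j=\Big\lceil\frac13\log\frac2{p_j}\Big\rceil,\qquad T=\sum_jd_jt_j.$$
Then $T\ge\max(k,\Lambda/3)$ and $t_j4^{t_j}\le8^{t_j}/2\le8/p_j$.

*The domain.* For each $z$ with $\lambda_z>0$, let $\mathcal X$ contain
$$n_z=\Big\lceil64\lambda_z\sum_{j\in S(z)}p_jt_j\Big\rceil$$
points of type $z$, and write $z(x)$ for the type of $x$. By (2), $n_z\ge64\lambda_z$, and $N=|\mathcal X|$ satisfies $64T\le N\le65T$.

For $x$ of type $z$, let $\pi_j(x)=p_j\lambda_z/(d_jn_z)$ if $j\in S(z)$, and $\pi_j(x)=0$ otherwise. By (2), each $\pi_j$ is a probability distribution. For every $x$,
$$\pi_j(x)\le\frac{p_j}{64d_j},\qquad\sum_jd_jt_j\pi_j(x)\le\frac1{64}.\tag{3}$$

*The classes.* For $j=1,\dots,k$ in turn, draw $d_j$ groups, each consisting of $4^{t_j}$ tuples of $t_j$ points. All these points are drawn one after another, independently, from $\pi_j$. By (3), the points drawn for $j$ have total $\pi_j$-measure at most $1/8$.

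Call a draw *new* if it differs from all earlier draws for the same $j$. Call a tuple *clean* if all its draws are new. The clean tuples for $j$ are disjoint sets of size $t_j$. Let $F_j$ consist of the functions obtained from $x\mapsto z(x)_j$ by choosing at most one clean tuple from each group and changing the sign on the chosen tuples.

An online predictor for $F_j$ can predict $z(x)_j$, except on tuples it already knows to be chosen. Each mistake reveals another chosen tuple, so $\operatorname{Ldim}(F_j)\le d_j$.

*Fitting random signs.* Let $(\sigma_x)_{x\in\mathcal X}$ be uniform signs, independent of the draws, and let $Y=\{x:\sigma_x\ne g(z(x))\}$. Start with $Z=\emptyset$ and take the groups in the order in which they were drawn. From each group choose the first clean tuple contained in $Y\setminus Z$, if there is one, and add it to $Z$.

Let $Z^*$ be the final set, so that $|Z^*|\le T$, and let $f_j\in F_j$ be the functions defined by these choices. At each $x\in Z^*$ exactly one coordinate of $z(x)$ has been changed, and that coordinate lies in $S(z(x))$. Elsewhere nothing has changed. Therefore
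$$\sum_x\sigma_xg(f_1(x),\dots,f_k(x))=\sum_x\sigma_xg(z(x))+2|Z^*|.\tag{4}$$

Call a group for $j$ *favourable* if $\pi_j(Y)\ge1/2$ and $\pi_j(Z)\le1/8$, where $Z$ is the set at the start of the group. This event depends only on the signs and on earlier groups. Given the signs and all previous draws, each draw in a favourable group is new and lies in $Y\setminus Z$ with probability at least $1/2-1/8-1/8=1/4$. So a tuple is chosen from such a group with conditional probability at least
$$1-(1-4^{-t_j})^{4^{t_j}}\ge1/2.$$

By symmetry, $\mathbf P(\pi_j(Y)\ge1/2)\ge1/2$. By Markov's inequality, each group for $j$ is then favourable with probability at least $1/2-8\,\mathbf E\pi_j(Z^*)$. Using (3),
$$\mathbf E|Z^*|\ge\frac12\sum_jd_jt_j\Big(\frac12-8\,\mathbf E\pi_j(Z^*)\Big)\ge\frac T4-\frac{\mathbf E|Z^*|}{16}\ge\frac T8.$$

Fix draws for which $\mathbf E_\sigma|Z^*|\ge T/8$. The combined class then has at least two members, so its VC-dimension is at least 1. By (4), on the sample $\mathcal X$ it satisfies $\hat R_N\ge T/(2N)\ge1/130$. By Lemma 1, its VC-dimension is at least $cN\ge c\Lambda$. ∎

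The classes in this construction differ from one another. When all $d_j$ equal $d$, their union has VC-dimension $O(d+\log k)$ by Sauer's lemma. So for $d\ge\log k$, the lower bound is also attained with $F_1=\dots=F_k$ of VC-dimension $O(d)$.

### 3.3 A Volume Formula

When all $d_j$ equal $d$, write $\Lambda(g,d)$ for $\Lambda(g,\mathbf d)$. The following comparison of entropy with volume is the one used by Kahn and Kim [15] in their work on sorting.

**Lemma 6.** *For every $g$ and $d$,*
$$d\log\frac{2^k}{\operatorname{vol}K(g)}\le\Lambda(g,d)\le3d\log\frac{2^k}{\operatorname{vol}K(g)}.$$

*Proof.* Let $p$ be the minimizer, so that $\Lambda(g,d)=d\log(2^k/\prod_jp_j)$. The polytope $K(g)$ contains the box $\prod_j[0,p_j]$. By first-order optimality, it is contained in the simplex $\{q\ge0:\sum_jq_j/p_j\le k\}$. Hence
$$\prod_jp_j\le\operatorname{vol}K(g)\le\frac{k^k}{k!}\prod_jp_j\le e^k\prod_jp_j.$$
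The claim follows, since $\operatorname{vol}K(g)\le1$ and $1+\log e<3$. ∎

Thus, for a family of functions that depend on all their variables, the logarithm in Theorem 1 can be dropped if and only if $(\operatorname{vol}K(g))^{1/k}$ is bounded away from zero.

## 4 Examples

An estimate of $\Lambda$ gives a risk bound. Suppose $\operatorname{VCdim}(F_j)\le d_j$ for every $j$. By Corollary 1 and [3, Theorem 2], with probability at least $1-\delta$ over an i.i.d. sample of size $n$, every $f\in g(F_1,\dots,F_k)$ satisfies
$$P(Y\ne f(X))\le\hat P_n(Y\ne f(X))+C\sqrt{\frac{\Lambda(g,\mathbf d)}n}+\sqrt{\frac{\ln(1/\delta)}{2n}},$$
where $\hat P_n$ is the empirical distribution. We now evaluate $\Lambda$ for some common architectures.

### 4.1 Votes and Selection Rules

The polytope $K(g)$ always contains the simplex $\{p\ge0:\sum_jp_j\le1\}$, with equality for conjunction, disjunction and parity. These functions therefore maximize $\Lambda$. For them $\Lambda=\sum_jd_j\log(2D/d_j)$, where $D=\sum_jd_j$.

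The choice $p_j=1/s(g)$ gives
$$\Lambda(g,\mathbf d)\le\log(2s(g))\sum_jd_j.\tag{5}$$
Suppose a fixed rule adaptively consults at most $r$ of $k$ classifiers, each taken from a class of VC-dimension at most $d$. Then $s(g)\le r$, so the VC-dimension is $O(dk\log2r)$, however the classifiers are shared between branches.

Equality holds in (5) if the $d_j$ are equal and $g$ is invariant under a transitive group of permutations, as majority is. Indeed, by convexity we may average a minimizer over the group.

In general, the sensitivity alone does not determine the answer. Let $a\ge1$ address variables select one of $2^a$ parities, each of its own $r$ variables, so that $k=a+r2^a$. Price the address variables at $1/(2a)$ and the others at $1/(2r)$. This gives $\Lambda(g,d)\le Cdk\log2r$. The variables of each parity lie in a common sensitive set, so convexity gives $\Lambda(g,d)\ge dr2^a\log2r\ge cdk\log 2r$. For $r=1$ the largest VC-dimension is of order $dk$, although the sensitivity $a+1$ is unbounded.

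### 4.2 Decision Trees

Fix a rooted tree in which each internal node has two children. Each node $v$ carries a function from a class $F_v$. The functions at internal nodes route the input, and the function at the leaf reached gives the label. Let $h_v$ be the number of nodes in the subtree rooted at $v$.

**Theorem 6.** *For every such tree and every integer $d\ge1$, the largest VC-dimension of the resulting class, over all classes $F_v$ of VC-dimension at most $d$, is within absolute constant factors of*
$$d\sum_v\log2h_v.$$

*Proof.* Let $g$ be the combining function, with one variable for each node. Every sensitive set is contained in the path followed by the input. Conversely, every path from the root to a leaf is a sensitive set: route the input along it, label its leaf $+1$, and label all other leaves $-1$. So $K(g)$ consists of the $p\ge0$ whose sum along every such path is at most 1. This is Stanley's chain polytope [20] of the tree.

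Suppose the tree has $k$ nodes and the root has price $u$. The remaining prices range over the product of the polytopes of the subtrees, scaled by $1-u$. Since $\int_0^1(1-u)^{k-1}du=1/k$, induction gives $\operatorname{vol}K(g)=\prod_v1/h_v$. Now apply Lemma 6 and Theorem 3. ∎

The sum is of order $k$ for a complete binary tree and of order $k\log k$ for a decision list. If every node uses the same class $H$, Corollary 1 and Lemma 6 bound the worst-case gaussian complexity of the resulting class by
$$C\,\bar G_n(H)\Big(\sum_v\log2h_v\Big)^{1/2}.$$

## A Proof of Lemma 5

For a class $W$ and a finite set $U$, let $\#(W,U)$ be the number of distinct restrictions of $W$ to $U$. It equals 1 if $U$ is empty and $W$ is not.

Let $W\subseteq F$ and $U$ be nonempty, and put $M=\#(W,U)$. For $x\in U$, the difference $e_x=M-\#(W,U\setminus\{x\})$ counts the pairs of restrictions that differ only at $x$, so $e_x\le M/2$. Haussler, Littlestone and Warmuth [13] proved that a subset of the cube with $M$ elements and VC-dimension at most $d$ spans at most $dM$ edges. That is, $\sum_xe_x\le dM$. Since $-\log(1-u)\le2u$ on $[0,1/2]$, a uniformly random $x\in U$ satisfies
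$$\mathbf E\log\frac{\#(W,U)}{\#(W,U\setminus\{x\})}\le\frac{2d}{|U|}.\tag{6}$$

The rule uses half of the past for its labels and the other half only for counting. Let
$$W_t=\{f'\in F: f'(x_i)=y_i\text{ for all }i<t\text{ with }t-i\text{ even}\},\qquad U_t=\{x_i: i<t,\ t-i\text{ odd}\},$$
and define
$$q_t(y)=\frac{\#(\{f'\in W_t:f'(x_t)=y\},\,U_t)}{\#(W_t,\,U_t\cup\{x_t\})}.$$
The two values sum to 1. If $W_t$ is empty, which cannot happen when the labels come from $F$, let $q_t$ be uniform.

The numerator of $q_t(y_t)$ is $\#(W_{t+2},U_t)\ge1$. Pairing it with the denominator at time $t+2$ gives
$$\sum_{t=1}^N\log\frac1{q_t(y_t)}\le\sum_{t=1}^N\log\rho_t.$$
Here $\rho_1$ and $\rho_2$ are the first two denominators, and for $t\ge3$,
$$\rho_t=\frac{\#(W_t,U_t\cup\{x_t\})}{\#(W_t,U_t)}\cdot\frac{\#(W_t,U_t)}{\#(W_t,U_t\setminus\{x_{t-1}\})}.$$
In every case $\rho_t\le4$.

For $t\ge3$, condition on the points $x_i$ with $i<t$ and $t-i$ even. These determine $W_t$. Given also the set $U_t\cup\{x_t\}$, the point $x_t$ is uniform in it. Given instead the set $U_t$, the point $x_{t-1}$ is uniform in it. Since $|U_t|=\lfloor t/2\rfloor\ge t/3$, two applications of (6) give $\mathbf E\log\rho_t\le12d/t$. Hence, for every $t\ge1$,
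$$\mathbf E\log\rho_t\le\min\Big(2,\frac{12d}t\Big)\le\frac{14d}{d+t}.$$
The sum of these bounds over $t\le N$ is at most $14d\ln(1+N/d)$. ∎
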